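\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Cube-Root Law for Gaussian Source Coding\\ with Broadcast Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender describes a Gaussian source to two receivers at a common rate. A helper sends a jointly Gaussian observation of the source over a Gaussian broadcast channel, with one channel use per source symbol. We ask how much extra rate is needed to give both receivers the mean squared errors that each could obtain alone. None is needed when the helper sees the source exactly. As the correlation $\nu$ tends to one, for a fixed positive base rate and two fixed distinct signal-to-noise ratios, the extra rate is $(1-\nu^2)^{1/3+o(1)}$. The converse covers all codes of all block lengths. In the same regime, a link of rate $O(1-\nu^2)$ from the helper to the sender saves a rate of at least $(1-\nu^2)^{1/3+o(1)}$.
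\end{abstract}

\section{Introduction}

When a Gaussian source is sent over a Gaussian broadcast channel of the same bandwidth, uncoded transmission is optimal for every receiver at once \cite{goblick}. This property is lost under bandwidth expansion, where hybrid digital--analog codes trade one receiver against the other \cite{mittal,rfz}.

Chen, Boche and Geitz \cite{cbg} introduced a model in which the broadcast channel carries side information. A sender compresses a source $S$ for two receivers, and a helper broadcasts a correlated source $T$. They give inner and outer bounds, solve the Gaussian problem with one receiver, and compare uncoded and separation-based helpers for two Gaussian receivers when $T=S$.

This paper asks what the second receiver costs in the Gaussian model with matched bandwidth. We give each receiver the distortion that it could attain alone at rate $R$, and measure the rate needed beyond $R$. If $T=S$, the cost is zero: the sender quantizes, and the helper sends the quantization error uncoded, as in \cite{mittal}. If $T$ is slightly noisy, the helper no longer knows that error. Let $w$ be the fraction of the variance of $S$ that $T$ leaves unexplained. The single-receiver distortions move by $O(w)$, but we show that the cost of the second receiver is $w^{1/3+o(1)}$.

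The closest earlier work concerns nearly common components of discrete sources. Dueck \cite{dueck} and Wagner, Kelly and Altu\u{g} \cite{wka} showed that the standard single-letter schemes can be suboptimal for such sources. Shirani and Pradhan \cite{sp} obtained better codes by using the same short quantizer at both encoders. Our scheme applies their idea to Gaussian sources, with quantizers built by correlated sampling \cite{sfrl,as,korw}.

The main contribution is a converse with the same exponent. The model does not require the encoders to agree on anything, so the proof must show that a nearly optimal code forces an agreement. For this we study posterior covariances under Gaussian observations, as is done for the logarithmic Sobolev inequality in \cite{els}. We also use two tools for random walks: the Markov type inequality \cite{ball} and entropy increments \cite{kv}. The last step is an entropy version of the rotation argument of Kindler and O'Donnell \cite{ko}.\footnote{Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the parameters $R,\gamma_1,\gamma_2$ of Section \ref{sec:def} and may change from line to line.}

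\section{Definitions}\label{sec:def}

The pairs $(S_i,T_i)$ are i.i.d., jointly Gaussian and centered, with common variance $\sigma^2$ and correlation $\nu\in(0,1]$. Put $w=1-\nu^2$. The strong and weak receivers observe
\[
Y=X+N_2,\qquad Z=Y+N_1,
\]
where the noises are independent, white and Gaussian, with positive variances $\sigma_2^2$ and $\sigma_1^2$. For input power $P>0$, the signal-to-noise ratios (SNRs) are
\[
\gamma_1=\frac{P}{\sigma_1^2+\sigma_2^2}<\gamma_2=\frac{P}{\sigma_2^2}.
\]
This is the Gaussian model of \cite{cbg} with bandwidth factor $\rho=1$.

\begin{definition}
A code of length $n$ consists of a source encoder $M=f_1(S^n)\in\mathcal M$, a helper encoder $X^n=f_2(T^n)$ with $\E|X^n|^2\le nP$, and decoders $\hat S_1^n=g_1(M,Z^n)$ and $\hat S_2^n=g_2(M,Y^n)$. A triple $(R',D_1,D_2)$ is achievable if, for every $\eta>0$, some code satisfies
\[
\log|\mathcal M|\le n(R'+\eta),\qquad \E|S^n-\hat S_i^n|^2\le n(D_i+\eta),\quad i=1,2.
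\]
\end{definition}

Fix a base rate $R>0$. If receiver $i$ were alone, its least distortion at rate $R$ would be
\[
D_i^\circ=\sigma^2e^{-2R}\Big(w+\frac{1-w}{1+\gamma_i}\Big);
\]
see \cite[Appendix A]{cbg}, and \cite{oohama} for a helper with a noiseless link.

\begin{definition}
The broadcast penalty is
\[
\Lambda(w)=\inf\{R'-R:\ (R',D_1^\circ,D_2^\circ)\text{ is achievable}\}\ \ge 0 .
\]
\end{definition}

Scaling the sources or the channel does not change $\Lambda$. We therefore take $\sigma^2=e^{2R}>1$ and $P=1$, so that
\begin{equation}\label{eq:target}
\frac1{1+\gamma_i}\le D_i^\circ\le\frac1{1+\gamma_i}+w .
\end{equation}

\section{Main Results}

Throughout, $R>0$ and $0<\gamma_1<\gamma_2<\infty$ are fixed.

\begin{theorem}\label{th:conv}
For all sufficiently small $w>0$,
\[
\Lambda(w)\ge w^{1/3}\exp\!\big(-C\log^{2/3}(1/w)\big).
\]
\end{theorem}

\begin{remark}
The proof is in Section \ref{sec:conv}. Suppose that a code has penalty $\delta$, and run its source encoder on two sources that are conditionally independent given $T^n$. We show that either message has conditional entropy at most $n\delta^{1-o(1)}$ given the other. The two sources are at an angle of order $\sqrt w$. On the other hand, at an angle slightly above $\sqrt\delta$ this conditional entropy is of order $n$. Subadditivity along a circle then gives $\sqrt{\delta/w}\,\delta^{1-o(1)}\ge c$.
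\end{remark}

\begin{theorem}\label{th:ach}
We have $\Lambda(0)=0$. For all sufficiently small $w>0$,
\[
\Lambda(w)\le C\big(w\log(1/w)\big)^{1/3}.
\]
\end{theorem}

\emph{Sketch of achievability:} Both encoders apply the same quantizer to blocks of length $k$. The sender transmits its codeword, and the helper transmits its own quantization error uncoded. Short blocks cost $O(k^{-1}\log k)$ in rate. The two codewords differ with probability $O(\sqrt{kw})$, and this costs distortion. Balancing the two losses gives the bound. The full proof is in Appendix \ref{app:ach}.

The two theorems determine the exponent.

\begin{corollary}
As $w\downarrow0$, $\Lambda(w)=w^{1/3+o(1)}$.
\end{corollary}

\begin{remark}
The bounds differ by a subpolynomial factor, which we do not determine. We also do not characterize the whole rate--distortion region for a fixed $w>0$.
\end{remark}

A small amount of cooperation removes almost all of the penalty.

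\begin{corollary}\label{co:link}
There is a constant $C$ such that the following holds for all sufficiently small $w>0$. If the helper may send a message of rate $Cw$ to the sender before the sender encodes, then $(R+Cw,D_1^\circ,D_2^\circ)$ is achievable. This link therefore lowers the sender's least rate by at least $w^{1/3+o(1)}$.
\end{corollary}

The proof is in Section \ref{sec:link}. Gains much larger than the cooperation rate are also known for multiple access channels \cite{nel}.

\section{Comparison of Schemes when $T=S$}

At $w=0$, Theorem \ref{th:ach} and the single-receiver converse give the whole region: $(R,D_1,D_2)$ is achievable if and only if $D_i\ge D_i^\circ$ for $i=1,2$. This case needs only the hybrid idea of \cite{mittal}.

Neither scheme compared in \cite[Section IV]{cbg} reaches the corner $(D_1^\circ,D_2^\circ)$. Put $q=(1+\gamma_2)/(1+\gamma_1)>1$. Substituting the corner into the rate formulas given there yields the penalties
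\[
\Lambda_{U}=\frac12\log\frac{q}{1+(q-1)e^{-2R}},\qquad
\Lambda_{Se}=\frac12\log\Big(1+(q-1)\frac{\gamma_1}{\gamma_2}\Big)
\]
for the uncoded and separation-based helpers. Both are positive. Theorems \ref{th:conv} and \ref{th:ach} describe how quickly the zero penalty of hybrid coding is lost when $T$ becomes noisy.

\section{Proof of Theorem \ref{th:conv}}\label{sec:conv}

Put $\delta=\Lambda(w)+2w$, which tends to zero with $w$ by Theorem \ref{th:ach}. By \eqref{eq:target}, some code has rate at most $R+\delta$ and distortions at most $(1+\gamma_i)^{-1}+\delta$. Repeating this code, we may assume that $n\ge3$ and $(\log n)/n\le\delta$.

In this section and in Appendix \ref{app:affine}, we drop the superscript $n$ and \emph{divide all entropies, mutual informations and divergences by $n$}. For random vectors and matrices, put $\|A\|^2=\frac1n\E|A|^2$, with inner product $\langle\cdot,\cdot\rangle$. Unless stated otherwise, $N$ is a standard Gaussian vector independent of all variables already introduced.

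\subsection{Preliminaries}

Define the entropy power $\mathsf N(A|W)=e^{2h(A|W)}/(2\pi e)$. Then
\begin{equation}\label{eq:epi}
t\mapsto \mathsf N(A+\sqrt tN\,|\,W)-t\quad\text{is nondecreasing and concave.}
\end{equation}
Monotonicity is the conditional entropy power inequality \cite{egk}. Concavity is Costa's inequality \cite{costa}. It survives conditioning because a geometric mean of positive concave functions is concave.

The average divergence of the law of $G$ given $W$ from $\mathcal N(0,sI)$ is
\[
\mathsf D_s(G|W)=\tfrac12\log(2\pi s)+\frac{\|G\|^2}{2s}-h(G|W).
\]
It satisfies $\mathsf D_s(G|W,B)=\mathsf D_s(G|W)+I(G;B|W)$. By Talagrand's inequality \cite{tal}, $G$ can be coupled with a vector $G^*\sim\mathcal N(0,sI)$ independent of $W$ so that
\begin{equation}\label{eq:tal}
\|\E[G|W]\|^2\le\|G-G^*\|^2\le2s\,\mathsf D_s(G|W).
\end{equation}
Let a matrix $\Gamma$ and a vector $v$ be functions of $W$, where $\Gamma$ has operator norm at most $2$. Replacing $G$ by $G^*$ gives
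\begin{align}
\|\Gamma G\|&\le\sqrt s\,\|\Gamma\|+\sqrt{8s\,\mathsf D_s(G|W)},\label{eq:up}\\
\|\Gamma G+v\|&\ge\sqrt s\,\|\Gamma\|-\sqrt{8s\,\mathsf D_s(G|W)}.\label{eq:low}
\end{align}

Our starting point is that, after a small refinement of $M$, the sender is a quantizer and the helper's input is close to a rotation of the quantization error.

\begin{proposition}\label{pr:affine}
We have $H(M)=R+O(\delta)$. Moreover, there are a discrete label $L=f_0(S,X)$ that determines $M$, vectors $V_\ell$ and orthogonal matrices $Q_\ell$ such that, with $\varepsilon=C\delta\log^4(1/\delta)\ge\delta$,
\begin{gather}
H(L|M)\le\varepsilon,\qquad H(L)\le R+\varepsilon,\qquad \|S-V_L\|^2\le1+\varepsilon,\label{eq:good}\\
\|S-V_L-Q_LX\|^2\le\varepsilon.\label{eq:affine}
\end{gather}
\end{proposition}

The proof is in Appendix \ref{app:affine}. It is the only step that uses $\gamma_1\ne\gamma_2$.

\subsection{Two entropy bounds}

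By \eqref{eq:good}, $\|V_L\|\le C$. Since $h(S)=R+\frac12\log(2\pi e)$, we also have
\begin{equation}\label{eq:slack}
H(L|S)+\mathsf D_1(S-V_L|L)=H(L)-R+\tfrac12\big(\|S-V_L\|^2-1\big)\le2\varepsilon .
\end{equation}

\begin{lemma}\label{le:list}
Let $\tilde L$ have the law of $L$ and be coupled arbitrarily with $(S,L)$. For $0<t\le1$,
\begin{align}
H(L|\tilde L)&\le4\varepsilon+\|V_L-V_{\tilde L}\|^2,\label{eq:pack}\\
H(L|\tilde L,S+\sqrt tN)&\le C\varepsilon+t\,\|V_L-V_{\tilde L}\|^2.\label{eq:list}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:pack} involves only the law of $(L,\tilde L)$, so for it we may assume the Markov chain $S-L-\tilde L$. Then
\begin{align*}
H(L|\tilde L)&\le H(L|S)+I(L;S|\tilde L)\le H(L|S)+\mathsf D_1(S-V_{\tilde L}|L,\tilde L)\\
&=H(L|S)+\mathsf D_1(S-V_L|L)+\tfrac12\|V_L-V_{\tilde L}\|^2+\big\langle\E[S-V_L|L],\,V_L-V_{\tilde L}\big\rangle .
\end{align*}
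By \eqref{eq:tal} and \eqref{eq:slack}, the inner product is at most $2\varepsilon+\frac12\|V_L-V_{\tilde L}\|^2$. This proves \eqref{eq:pack}.

For \eqref{eq:list}, keep the given coupling and put $r=\lceil|V_L-V_{\tilde L}|^2\rceil$. This integer has mean $O(n)$, so its normalized entropy is $O((\log n)/n)=O(\varepsilon)$. Let $p$ be the law of $L$, and let $\varphi$ be the standard Gaussian density. Given $(\tilde L,r)$ and $u\in\mathbb R^n$, define the probability mass function
\[
\pi_u(\ell)\propto p_\ell\,\varphi(u-V_\ell)\,\mathbf 1\{|V_\ell-V_{\tilde L}|^2\le r\},
\]
and put $F(u)=-\log\pi_u(L)$. The Hessian of $F$ is the covariance matrix of $V_\ell$ under $\pi_u$, so the Laplacian of $F$ is at most $r$. Since $N$ is independent of $(S,L,\tilde L)$, the heat equation gives
\[
nH(L|\tilde L,r,S+\sqrt tN)\le\E F(S+\sqrt tN)\le\E F(S)+\tfrac t2\,\E r .
\]
Removing the indicator can only increase $F$. Also, $\E\log\sum_\ell p_\ell\varphi(S-V_\ell)\le-nh(S)$, because the sum is a density. Hence
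\[
\tfrac1n\E F(S)\le-h(S)+H(L)+\tfrac12\log(2\pi)+\tfrac12\|S-V_L\|^2\le2\varepsilon .
\]
Adding the entropy of $r$ proves \eqref{eq:list}.
\end{proof}

\subsection{Two senders with the same helper}

Let $\tilde S$ be an independent copy of $S$, and put $S(\phi)=S\cos\phi+\tilde S\sin\phi$. Write $\nu=\cos\theta$ with $0<\theta<\pi/2$, so that $w=\sin^2\theta$. Take
\[
T=S(\theta),\qquad S'=S(2\theta),\qquad M'=f_1(S'),\qquad L'=f_0(S',X).
\]
The law of $(S,S',T)$ is invariant under exchanging $S$ and $S'$, and $\|S-S'\|^2\le Cw\le C\varepsilon$. The aim of this subsection is the following bound.

\begin{proposition}\label{pr:agree}
With $\lambda=\log(1/\varepsilon)$, we have $H(M'|M)\le\varepsilon\exp(C\lambda^{2/3})$.
\end{proposition}

We first bound the distance between the two matrices in terms of the distance between the two codewords.

\begin{lemma}\label{le:mat}
For $0<t\le1$,
\[
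\|Q_L-Q_{L'}\|^2\le C\big(\varepsilon/t+t\,\|V_L-V_{L'}\|^2\big).
\]
\end{lemma}

\begin{proof}
We have $I(\tilde S;L)\le I(\tilde S;L|S)\le H(L|S)\le2\varepsilon$. By \eqref{eq:tal}, $\|\E[\tilde S|L]\|\le C\sqrt\varepsilon$. Therefore
\[
\|S'-V_L\|^2-\|S-V_L\|^2=2\langle S-S',V_L\rangle\le C(w+\sqrt{w\varepsilon})\le C\varepsilon .
\]
By symmetry, $\|S-V_{L'}\|^2\le1+C\varepsilon$. The identity in \eqref{eq:slack}, applied to $(S,L')$, now gives $\mathsf D_1(S-V_{L'}|L')\le C\varepsilon$.

Put
\[
U=S+\sqrt tN,\qquad s=\frac t{1+t},\qquad G=S-V_{L'}-\frac{U-V_{L'}}{1+t}.
\]
If $S-V_{L'}$ were standard Gaussian given $L'$, then $G$ would have law $\mathcal N(0,sI)$ given $(L',U)$. The chain rule for divergence thus gives $\mathsf D_s(G|L',U)\le C\varepsilon$. By \eqref{eq:list},
\[
\mathsf D_s(G|L,L',U)\le C\varepsilon+H(L|L',U)\le C\varepsilon+t\,\|V_L-V_{L'}\|^2 .
\]
Let $\Gamma=I-Q_LQ_{L'}^{\mathsf T}$, so that $\|\Gamma\|=\|Q_L-Q_{L'}\|$. Eliminate $X$ between \eqref{eq:affine} and its primed version. This shows that $\Gamma S$ is within $C\sqrt\varepsilon$ of a function of $(L,L')$ in the norm $\|\cdot\|$. Hence $\|\Gamma G+v\|\le C\sqrt\varepsilon$ for some function $v$ of $(L,L',U)$. The lemma follows from \eqref{eq:low} and $s\ge t/2$.
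\end{proof}

The reverse comparison is harder. The pair $(L,L')$ depends on $X$, so $(Q_L-Q_{L'})X$ could be large even if $Q_L-Q_{L'}$ had rank one. We compare both matrices with a third one, reached by a random walk that has nearly forgotten its first step.

\begin{definition}
A \emph{pairing of variance $b$} is a random quadruple $(L,G,L',G')$ whose law is invariant under exchanging $(L,G)$ and $(L',G')$, where $L$ has law $p$ and $G\sim\mathcal N(0,bI)$ is independent of $L$. Its \emph{spread} $\mu$ and \emph{defect} $\mathcal E$ are
\begin{align*}
\mu&=\|V_L-V_{L'}\|^2,\\
\mathcal E&=\|G-G'\|^2+\|V_L+Q_LG-V_{L'}-Q_{L'}G'\|^2+\|Q_L-Q_{L'}\|^2 .
\end{align*}
\end{definition}

\begin{lemma}\label{le:walk}
Consider a pairing of variance $b\ge1$, spread $\mu$ and defect $\mathcal E$. For every integer $K\ge1$ there is a pairing of variance $2b$, with labels $(L_0,L_K)$ and defect at most $2bK\mathcal E$, such that
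\[
\mu\le Cb\Big(K\mathcal E+\frac{H(L_K|L_0)}K\Big).
\]
\end{lemma}

\begin{proof}
In this proof $N\sim\mathcal N(0,bI)$. The quadruple $(L,G+N,L',G'+N)$ is a pairing of variance $2b$. Its defect is $\mathcal E+b\|Q_L-Q_{L'}\|^2\le2b\mathcal E$.

Define a stationary Markov chain $(L_j,G_j^+)$ as follows. At step $j$, draw a fresh copy $\Theta_j$ of $(L,G,L',G',N)$ conditioned on $(L,G+N)=(L_j,G_j^+)$, and move to $(L',G'+N)$. The chain is reversible, so its transition operator has spectrum in $[-1,1]$. On that interval $1-x^j\le j(1-x)$. Hence every square-integrable vector-valued function $\Phi$ satisfies
\[
\|\Phi(L_j,G_j^+)-\Phi(L_0,G_0^+)\|^2\le j\,\|\Phi(L_1,G_1^+)-\Phi(L_0,G_0^+)\|^2 .
\]
Apply this to $g$, $V_\ell+Q_\ell g$ and $Q_\ell$, viewed as functions of the state $(\ell,g)$. It follows that $(L_0,G_0^+,L_K,G_K^+)$ is a pairing with defect at most $2bK\mathcal E$. It also follows that $\|Q_{L_i}-Q_{L_j}\|^2\le K\mathcal E$ for $0\le i,j\le K$.

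The chain rule, the Markov property and stationarity give
\[
H(L_K|L_0,G_0^+)=\sum_{j=0}^{K-1}I(L_K;\Theta_j|L_j,G_j^+)=\sum_{j=1}^KI(L_j;\Theta_0|L_0,G_0^+).
\]
Choose $j\in\{1,\dots,K\}$ whose term in the last sum is at most $H(L_K|L_0)/K$, and write $\Theta_0=(L_0,G,L_1,G',N)$. The vector $G-N$ has law $\mathcal N(0,2bI)$ and is independent of $(L_0,G_0^+)=(L_0,G+N)$. Therefore
\[
\mathsf D_{2b}(G-N|L_0,G_0^+,L_j)\le H(L_K|L_0)/K .
\]
Likewise, $G'-N$ is independent of $(L_1,G_1^+)$. By the Markov property,
\[
\mathsf D_{2b}(G'-N|L_1,G_1^+,L_j)=0 .
\]
Finally,
\[
V_{L_1}-V_{L_0}=(Q_{L_0}-Q_{L_j})(G-N)-(Q_{L_1}-Q_{L_j})(G'-N)+\xi ,
\]
where
\[
\xi=(V_{L_1}+Q_{L_1}G'-V_{L_0}-Q_{L_0}G)+(Q_{L_0}-Q_{L_1})N+Q_{L_j}(G-G').
\]
We have $\|\xi\|\le3\sqrt{b\mathcal E}$. Applying \eqref{eq:up} to the other two terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:agree}]
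By \eqref{eq:tal} and \eqref{eq:slack}, we can generate from $(S,L)$ a standard Gaussian vector $G$, independent of $L$, with $\|S-V_L-Q_LG\|^2\le4\varepsilon$. Generate $G'$ from $(S',L')$ by the same kernel, with independent randomness. By \eqref{eq:affine}, both $G$ and $G'$ are within $C\sqrt\varepsilon$ of $X$. We obtain a pairing of variance $1$ and spread $\mu_0=\|V_L-V_{L'}\|^2$. By Lemma \ref{le:mat}, its defect satisfies
\begin{equation}\label{eq:E0}
\mathcal E_0\le C(\varepsilon/t+t\mu_0)\qquad\text{for all }0<t\le1 .
\end{equation}

Apply Lemma \ref{le:walk} $m$ times in succession. The $i$th pairing has variance $2^i$ and defect $\mathcal E_i\le2^{i^2}K^i\mathcal E_0$. By \eqref{eq:pack}, the spreads satisfy
\[
\mu_i\le C2^i\Big(K\mathcal E_i+\frac{\varepsilon+\mu_{i+1}}K\Big),\qquad \mu_m\le4\|V_L\|^2\le C .
\]
Unrolling the recursion gives
\[
\mu_0\le C^{m^2}\big(K\mathcal E_0+\varepsilon+K^{-m}\big).
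\]
Take $m=\lceil\lambda^{1/3}\rceil$ and $K=\lceil\exp(\lambda^{2/3})\rceil$, so that $K^{-m}\le\varepsilon$. With \eqref{eq:E0}, this yields $\mu_0\le K_0(\varepsilon/t+t\mu_0)$, where $K_0=\exp(C\lambda^{2/3})$. The choice $t=1/(2K_0)$ gives $\mu_0\le4K_0^2\varepsilon$. By \eqref{eq:good} and \eqref{eq:pack},
\[
H(M'|M)\le H(L|M)+H(L'|L)\le5\varepsilon+\mu_0 . \qedhere
\]
\end{proof}

\subsection{Rotating the source}

Let $J$ be the least integer with $\phi:=2J\theta\ge\sqrt{\lambda\varepsilon}$. Since $w\le\varepsilon$, we have $J\le C\sqrt{\lambda\varepsilon/w}$, and $\phi\to0$ as $w\to0$. Put $S^*=S(\phi)$ and $M^*=f_1(S^*)$. Each pair $(S(2j\theta),S(2(j+1)\theta))$ has the law of $(S,S')$. The chain rule therefore gives
\begin{equation}\label{eq:sub}
H(M^*|M)\le J\,H(M'|M).
\end{equation}

We claim that $H(M^*|M)\ge c$. Generate $L^*$ from $S^*$ through the kernel $P_{L|S}$, with fresh randomness. Put $t=\sigma^2\sin^2\phi$ and $U=S+\sqrt tN$. As an observation of $S$, the pair $(S^*,U)$ is equivalent to one observation in white Gaussian noise of variance $\tau=t/(1+\cos^2\phi)\ge t/2$. Since $H(M)=R+O(\delta)$, we have $\mathsf N(S|M)=1+O(\delta)$. By \eqref{eq:epi},
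\begin{align*}
H(L|L^*,U)\ge H(M|S^*,U)&=H(M)-h(S+\sqrt\tau N)+h(S+\sqrt\tau N|M)\\
&\ge\frac12\log\frac{1+\tau}{1+\tau/\sigma^2}-C\delta\ \ge\ ct-C\delta .
\end{align*}
The last step uses $\sigma^2>1$. Compare this with \eqref{eq:list}. Because $t\ge c\lambda\varepsilon$ and $\lambda\to\infty$, we obtain $\|V_L-V_{L^*}\|^2\ge c$.

Both $\|S-V_L\|$ and $\|S-V_{L^*}\|$ are at most $1+o(1)$. By the parallelogram law, the midpoint of $V_L$ and $V_{L^*}$ estimates $S$ with distortion at most $1-c$. The Gaussian rate--distortion bound and \eqref{eq:good} give
\[
R+c\le H(L,L^*)\le H(M)+H(M^*|M)+2\varepsilon ,
\]
which proves the claim.

Now \eqref{eq:sub} and Proposition \ref{pr:agree} imply
\[
c\le\sqrt{\lambda\varepsilon/w}\;\varepsilon\exp(C\lambda^{2/3}).
\]
Since $\lambda\le\log(1/w)$ and $\varepsilon\le C\delta\log^4(1/w)$, it follows that $\delta\ge w^{1/3}\exp(-C\log^{2/3}(1/w))$. Subtracting $2w$ and enlarging $C$ proves Theorem \ref{th:conv}. \hfill$\square$

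\section{Proof of Corollary \ref{co:link}}\label{sec:link}

Let $d=1-\sigma^2(1+\gamma_2)w$. Use the test channel $T=V+G$, where $V$ and $G$ are independent Gaussians and $G$ has variance $d$. The helper quantizes $T^n$ with a long Wyner--Ziv code \cite{egk} for this test channel. It sends the bin index to the sender at a rate just above
\[
I(T;V|S)=\tfrac12\log\big(1+w(\sigma^2/d-1)\big)=O(w).
\]
The sender recovers $V^n$ and forwards its full index at a rate just above $I(T;V)=R+O(w)$. The helper broadcasts $T^n-V^n$, scaled to unit power. The codewords can be taken to have norm $O(\sqrt n)$, so decoding errors contribute vanishing distortion.

Receiver $i$ estimates $T^n$ linearly, with distortion tending to $d/(1+\gamma_i)$, and multiplies the estimate by $\nu$. Since $S-\nu T$ is independent of $T$, its distortion for $S^n$ tends to
\[
\sigma^2w+\frac{\nu^2d}{1+\gamma_i}\le\frac1{1+\gamma_i}\le D_i^\circ .
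\]
The statement about the saving follows from Theorem \ref{th:conv}. \hfill$\square$

\appendices

\section{Proof of Proposition \ref{pr:affine}}\label{app:affine}

Put $\Xi=(S,X)$, $\gamma=\gamma_2$ and $\psi(x)=\frac12\log(1+x)$. With independent standard Gaussian noises, define
\[
U_a=S+N'/\sqrt a,\qquad Y_b=X+N/\sqrt b,\qquad \Psi(a,b)=I(\Xi;U_a,Y_b|M).
\]
An observation with parameter $0$ is empty. Receiver $i$ observes a copy of $Y_{\gamma_i}$. We first show that $\Psi$ is close to its value for a Gaussian vector and a rotation of that vector.

\begin{lemma}\label{le:profile}
We have $H(M)=R+O(\delta)$. Uniformly for $a,b\in[0,\gamma]$,
\[
\Psi(a,b)=\psi(a+b)+O(\delta).
\]
\end{lemma}

\begin{proof}
For $b\in\{\gamma_1,\gamma_2\}$, the rate--distortion and capacity bounds give
\[
R+\psi(b)-O(\delta)\le I(S;M,Y_b)\le H(M)+\Psi(0,b),\qquad H(M)\le R+\delta,\qquad\Psi(0,b)\le\psi(b).
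\]
All of these are therefore tight up to $O(\delta)$. In particular, $\mathsf N(S|M)=1+O(\delta)$ and $\mathsf N(S|M,Y_b)=(1+b)^{-1}+O(\delta)$. The quantity $\mathsf N(U_a|M,Y_b)-1/a$ is at least $\mathsf N(S|M,Y_b)$ by \eqref{eq:epi}. It is at most the receiver's distortion by the maximum entropy bound. This proves the claim for $b\in\{\gamma_1,\gamma_2\}$.

Now fix $a$, and put $x=e^{2\Psi(a,0)}$ and $g(t)=\mathsf N(Y_{1/t}|M,U_a)-t$. Then
\begin{equation}\label{eq:g}
e^{2\Psi(a,1/t)}=x\big(1+g(t)/t\big).
\end{equation}
At $t_i=1/\gamma_i$ this gives
\[
g(t_i)=\frac1x+\Big(\frac{1+a}x-1\Big)t_i+O(\delta).
\]
Since $t_1>t_2$ and $g$ is nondecreasing, $x\le1+a+O(\delta)$. By \eqref{eq:epi}, also $x\ge1+a\,\mathsf N(S|M)\ge1+a-O(\delta)$. Thus both $g(t_1)$ and $g(t_2)$ equal $(1+a)^{-1}+O(\delta)$. Monotonicity and concavity give $g(t)=(1+a)^{-1}+O(\delta t)$ for all $t\ge t_2$. Substituting in \eqref{eq:g} finishes the proof.
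\end{proof}

Next we find the rotation, allowing it to depend on a noisy observation of $\Xi$. Write $A=(U_a,Y_b)$, $s=(1+a+b)^{-1}$ and $\hat S=\E[S|M,A]$.

\begin{lemma}\label{le:local}
There are $a,b\in[\gamma/8,\gamma/4]$, an orthogonal matrix $Q(M,A)$ and a vector $v(M,A)$ with the following properties.
\begin{enumerate}
\item[(i)] $\mathsf D_s(S-\hat S|M,A)\le C\delta$.
\item[(ii)] $\|S-v(M,A)-Q(M,A)X\|^2\le C\delta$.
\item[(iii)] If $A'$ is a second such observation of $\Xi$ with independent noises, then $\|Q(M,A)-Q(M,A')\|^2\le C\delta$.
\item[(iv)] For a constant $\kappa<1$ and every Markov chain $B-\Xi-A$,
\[
I(B;A|M)\le\kappa I(B;\Xi|M)+C\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma_S,\Sigma_{SX},\Sigma_X$ be the blocks of the covariance matrix of $\Xi$ given $(M,A)$. For $a,b>0$, the I-MMSE identity \cite{gsv} and its derivative \cite[Theorem 2]{pp} read
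\begin{gather*}
2\Psi_a=\tfrac1n\E\tr\Sigma_S,\qquad 2\Psi_b=\tfrac1n\E\tr\Sigma_X,\\
-2\Psi_{aa}=\|\Sigma_S\|^2,\qquad-2\Psi_{ab}=\|\Sigma_{SX}\|^2,\qquad-2\Psi_{bb}=\|\Sigma_X\|^2,
\end{gather*}
where subscripts on $\Psi$ denote partial derivatives. Define
\[
\Upsilon(a,b)=\mathsf D_s(S-\hat S|M,A)+\|\Sigma_S-sI\|^2+\|\Sigma_X-sI\|^2+\big(\|\Sigma_S\|^2+\|\Sigma_X\|^2-2\|\Sigma_{SX}\|^2\big).
\]
All four terms are nonnegative, the last because $|\Sigma_{SX}|^2\le|\Sigma_S||\Sigma_X|$ for a positive semidefinite block matrix. By Lemma \ref{le:profile},
\[
h(S|M,A)\ge h(S|M)-\Psi(a,b)\ge\tfrac12\log(2\pi es)-C\delta .
\]
With $\zeta=\Psi-\psi(a+b)$, the identities above therefore give
\[
\Upsilon\le\zeta_a/s-4s(\zeta_a+\zeta_b)-4(\zeta_{aa}+\zeta_{bb}-\zeta_{ab})+C\delta .
\]
Multiply by a fixed smooth nonnegative function that has compact support in $(0,\gamma)^2$ and equals $1$ on $[\gamma/8,\gamma/2]^2$. Integrate by parts to remove all derivatives from $\zeta$. Since $\zeta=O(\delta)$, the integral of $\Upsilon$ over $[\gamma/8,\gamma/2]^2$ is $O(\delta)$. Hence some $(a,b)\in[\gamma/8,\gamma/4]^2$ satisfies
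\[
\Upsilon(a,b)+\Upsilon(2a,2b)\le C\delta .
\]
This gives (i).

For (ii), take a polar decomposition $\Sigma_{SX}=\Pi Q$, with $\Pi\succeq0$ and $Q$ orthogonal. Put $\bar\Sigma=\frac12(\Sigma_S+Q\Sigma_XQ^{\mathsf T})$ and $\Delta=\bar\Sigma-\Pi$. The conditional covariance of $S-QX$ is $2\Delta$, so $\Delta\succeq0$ and $\tr(\Delta\Pi)\ge0$. It follows that
\[
|\Delta|^2\le\tr(\Delta\bar\Sigma)\le|\bar\Sigma|^2-|\Pi|^2\le\tfrac12\big(|\Sigma_S|^2+|\Sigma_X|^2\big)-|\Sigma_{SX}|^2 .
\]
The right side has expectation $O(n\delta)$. Moreover,
\[
s\tr\Delta\le\tr(\Delta\bar\Sigma)+|\Delta|\,|\bar\Sigma-sI|,\qquad\|\bar\Sigma-sI\|^2\le C\delta .
\]
By Cauchy--Schwarz, $\E\tr\Delta=O(n\delta)$. This is (ii), with $v=\E[S-QX|M,A]$.

For (iii), put $\Gamma=Q(M,A)-Q(M,A')$, and let $\Sigma'$ be the covariance of $X$ given $(M,A,A')$. The pair $(A,A')$ is equivalent to one observation with parameters $(2a,2b)$. Thus $\|\Sigma'-s'I\|^2\le C\delta$ for $s'=(1+2a+2b)^{-1}$. By (ii), $\Gamma X$ is within $C\sqrt\delta$ of a function of $(M,A,A')$, so $\E\tr(\Gamma\Sigma'\Gamma^{\mathsf T})\le Cn\delta$. As $\Gamma$ has operator norm at most $2$,
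\[
s'\|\Gamma\|^2\le C\delta+2\|\Gamma\|\,\|\Sigma'-s'I\| .
\]
This gives (iii).

For (iv), put $i=I(B;\Xi|M)$ and $i_1=I(B;U_a|M)$. By \eqref{eq:epi} and data processing,
\[
\mathsf N(U_a|M)\,e^{-2i_1}\ge\mathsf N(U_{2a}|M)\,e^{-2i}+\frac1{2a}.
\]
By Lemma \ref{le:profile}, the two entropy powers are $1+1/a$ and $1+1/(2a)$, up to $O(\delta)$. With $\kappa_0=1-\frac1{2(1+\gamma)}$, we get
\[
e^{-2i_1+C\delta}\ge\kappa_0e^{-2i}+1-\kappa_0\ge e^{-2\kappa_0i}.
\]
Thus $i_1\le\kappa_0i+C\delta$. Repeat the argument for $Y_b$ and $Y_{2b}$ given $(M,U_a)$. Their entropy powers are $(1+a)^{-1}+1/b$ and $(1+a)^{-1}+1/(2b)$, up to $O(\delta)$, and $I(B;\Xi|M,U_a)=i-i_1$. This gives $I(B;Y_b|M,U_a)\le\kappa_0(i-i_1)+C\delta$. Hence (iv) holds with $\kappa=1-(1-\kappa_0)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:affine}]
The observation $A$ carries too much information to be included in the label. We replace it by one that is nearly independent of $\Xi$ given $M$.

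Given $M$, form the stationary Markov chain
\[
\Xi=\Xi_0-A_0-\Xi_1-A_1-\cdots .
\]
Here $A_j$ is a noisy observation of $\Xi_j=(S_j,X_j)$ as in Lemma \ref{le:local}, and $\Xi_{j+1}$ is drawn from the posterior law of $\Xi$ given $(M,A_j)$. Both $(M,\Xi_j,A_j)$ and $(M,\Xi_{j+1},A_j)$ have the law of $(M,\Xi,A)$.

Let $k$ be the least positive integer with $\kappa^{k-1}\le\delta$, and put $B=A_{2k}$. For $j<2k$, (iv) gives
\[
I(B;\Xi_j|M)\le I(B;A_j|M)\le\kappa I(B;\Xi_{j+1}|M)+C\delta .
\]
Since $I(B;\Xi_{2k}|M)=\Psi(a,b)\le C$, we obtain
\begin{equation}\label{eq:mix}
I(B;\Xi_j|M)\le C\delta\qquad(j\le k+1).
\end{equation}

Put $Q_j=Q(M,A_j)$, $Q=Q_{2k}$ and $W_j=S_j-QX_j$. Fix $j\le k$, and let $\Gamma=I-QQ_j^{\mathsf T}$ and $\hat S_j=\E[S_j|M,A_j]$. By (iii) and the triangle inequality, $\|\Gamma\|\le Ck\sqrt\delta$. Applying (ii) to $(\Xi_j,A_j)$ and $(\Xi_{j+1},A_j)$ gives
\[
\|W_j-W_{j+1}\|\le\|\Gamma(S_j-\hat S_j)\|+\|\Gamma(S_{j+1}-\hat S_j)\|+C\sqrt\delta .
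\]
For $i\in\{j,j+1\}$, (i), the Markov property and \eqref{eq:mix} give
\[
\mathsf D_s(S_i-\hat S_j|M,A_j,B)\le C\delta+I(B;\Xi_{j+1}|M)\le C\delta .
\]
By \eqref{eq:up}, $\|W_j-W_{j+1}\|\le Ck\sqrt\delta$. Set $V=W_{k+1}$ and sum over $j\le k$. Then
\[
\|S-V-QX\|^2\le Ck^4\delta,\qquad I(\Xi;V,Q|M)\le I(\Xi_0;A_k|M)\le C\delta ,
\]
where the last inequality follows from \eqref{eq:mix} and stationarity.

We now use the conditional strong functional representation lemma \cite[Theorem 1 and (2)]{sfrl}. It realizes $(V,Q)$ as a function of $(\Xi,M,\Omega)$, with $\Omega$ independent of $(\Xi,M)$. In unnormalized bits, the entropy of $(V,Q)$ given $(M,\Omega)$ is at most $I+\log_2(I+1)+4$, where $I$ is the conditional mutual information above. Since $(\log n)/n\le\delta$, this gives $H(V,Q|M,\Omega)\le C\delta$ in our normalization. By Markov's inequality we can fix a value of $\Omega$ for which $L=(M,V,Q)$ is a discrete function of $\Xi$ and
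\[
H(L|M)\le C\delta,\qquad\|S-V_L-Q_LX\|^2\le Ck^4\delta .
\]

It remains to bound $\|S-V_L\|^2$. The power constraint and Lemma \ref{le:profile} give
\[
\mathsf D_{1+1/\gamma}(Y_\gamma|L)\le\mathsf D_{1+1/\gamma}(Y_\gamma|M)+H(L|M)\le C\delta .
\]
The vector $Q_LN$ is standard Gaussian and independent of $\Xi$, so we may use it as the noise in $U_\gamma$. Then $U_\gamma-V_L$ is within $Ck^2\sqrt\delta$ of $Q_LY_\gamma$. By \eqref{eq:tal}, it is also within $Ck^2\sqrt\delta$ of an $\mathcal N(0,(1+1/\gamma)I)$ vector independent of $L$.

Add further independent noise of variance $1/\gamma$ to both vectors. The divergence between $\mathcal N(x,I/\gamma)$ and $\mathcal N(y,I/\gamma)$ is $\gamma|x-y|^2/2$ before normalization, so convexity of divergence gives
\[
\mathsf D_{1+2/\gamma}(U_{\gamma/2}-V_L|L)\le Ck^4\delta .
\]
By Lemma \ref{le:profile},
\[
h(U_{\gamma/2}|L)\le h(U_{\gamma/2}|M)\le\tfrac12\log\big(2\pi e(1+2/\gamma)\big)+C\delta .
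\]
The definition of $\mathsf D$ now gives $\|S-V_L\|^2\le1+Ck^4\delta$. Since $k=O(\log(1/\delta))$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

Here $S$ and $T$ denote blocks of length $k\ge2$, and entropies are not normalized. Fix $d\in[\frac12,1]$ and put $\beta=1-d/\sigma^2$. Use the test channel $P_{V|S=x}=\mathcal N(\beta x,\beta dI)$. Under it, $S-V\sim\mathcal N(0,dI)$ and $I(S;V)=\frac k2\log(\sigma^2/d)$. Let $p_x$ be the density of $P_{V|S=x}$ with respect to $P_V$.

\emph{The quantizer.} Let $\Omega=\{(\tau_j,V_j)\}$ be a unit-rate Poisson process on $(0,\infty)$ with independent marks of law $P_V$. For now all terminals share $\Omega$. Let $\mathsf q(x)$ be the mark that minimizes $\tau_j/p_x(V_j)$. By \cite[Theorem 1 and its proof]{sfrl}, $\mathsf q(x)$ has law $P_{V|S=x}$ and
\begin{equation}\label{eq:rate}
\frac1kH(\mathsf q(S)|\Omega)\le R+\frac12\log\frac1d+C\,\frac{\log k}k .
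\end{equation}

We recall the coupling bound for this construction; compare \cite{as}. A point $(\tau,v)$ is selected for both $x$ and $y$ when there is no other point $(\tau',v')$ with
\[
\tau'<\tau\max\Big\{\frac{p_x(v')}{p_x(v)},\frac{p_y(v')}{p_y(v)}\Big\}.
\]
This region has intensity at most $\tau\int\max(p_x,p_y)\,dP_V/\min(p_x(v),p_y(v))$. Integrating the probability that it is empty over $(\tau,v)$ gives
\[
\Pr\{\mathsf q(x)=\mathsf q(y)\}\ge\frac{\int\min(p_x,p_y)\,dP_V}{\int\max(p_x,p_y)\,dP_V}\ge1-2\,d_{\rm TV}(P_{V|S=x},P_{V|S=y})\ge1-2|x-y| .
\]
The last step is Pinsker's inequality. Since $\E|S-T|^2\le2k\sigma^2w$, the event $\mathcal A=\{\mathsf q(S)\ne\mathsf q(T)\}$ has probability at most $C\sqrt{kw}$.

\emph{The code.} Put $G=S-\mathsf q(S)$ and $G'=T-\mathsf q(T)$. Both have law $\mathcal N(0,dI)$. The sender describes $\mathsf q(S)$, and the helper sends $X=G'/\sqrt d$. Receiver $i$ multiplies its channel output by $\alpha_i\sqrt d$, where $\alpha_i=\gamma_i/(1+\gamma_i)$, and adds $\mathsf q(S)$. Its distortion is
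\[
\frac1k\E|G-\alpha_iG'|^2+\frac{\alpha_i^2d}{\gamma_i}=\frac d{1+\gamma_i}+\frac{\alpha_i}k\,\E|G-G'|^2 .
\]
Outside $\mathcal A$ we have $G-G'=S-T$. Since $|G|^2$ has mean $kd$ and variance $2kd^2$, Cauchy--Schwarz gives
\[
\E\big[|G|^2\mathbf 1_{\mathcal A}\big]\le k\Pr(\mathcal A)+\sqrt{2k\Pr(\mathcal A)}\le2k\Pr(\mathcal A)+1 ,
\]
and the same holds for $G'$. Hence, uniformly in $d$,
\[
\frac1k\E|G-G'|^2\le\xi:=C\Big(\sqrt{kw}+\frac1k\Big).
\]
For small $\xi$, choose $d=1-(1+\gamma_2)\xi$. By \eqref{eq:target}, both distortion targets are met. By \eqref{eq:rate}, the rate is at most
\begin{equation}\label{eq:final}
R+C\Big(\sqrt{kw}+\frac{\log k}k\Big).
\end{equation}

\emph{Removing the shared randomness.} Each value of $\Omega$ determines four numbers: the entropy of $\mathsf q(S)$, the input power and the two distortions. By Carath\'eodory's theorem, their mean is a convex combination of their values at finitely many realizations of $\Omega$. Time-share these deterministic codes over many blocks. Rounding the time fractions requires only scaling $X$ by a factor that tends to one.

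Compress the sender's sequence of codewords with a fixed-rate almost lossless code. If this code fails, the sender transmits a flag and both receivers output zero. The failure probability tends to zero, and so does the added distortion, because the source has a finite fourth moment. Thus the rate \eqref{eq:final} is achievable.

For $w=0$, let $k\to\infty$. For small $w>0$, take $k=\lceil(w^{-1}\log^2(1/w))^{1/3}\rceil$. This gives $\Lambda(w)\le C(w\log(1/w))^{1/3}$. \hfill$\square$

\end{document}
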